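# Perfect Discrete Iterative Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process in which matched nodes of an $n$-node graph average their indivisible tokens, and a coin decides who receives an odd token. Berenbrink et al. proved that it reaches discrepancy 3 within the spectral bound for continuous load balancing. We analyze the time to reach *perfect* balance, that is, discrepancy at most 1.

Let $K$ be the initial discrepancy and $r$ the distance of the number of tokens from the nearest multiple of $n$. For i.i.d. or periodic matchings on any connected graph, perfect balance is reached with high probability after $O(\tau_{\rm rel}\log(Kn)+\tau_{\rm meet}(r+1)\log n)$ rounds. The first term is the spectral bound, and $\tau_{\rm meet}(k)$ is the time for a random walk to meet one of $k$ independent ones. For i.i.d. matchings and $K=n^{\Theta(1)}$, this is the worst-case time for success probability $1-1/n$, up to a constant factor, on every graph and for every $r$. We also prove a weaker upper bound for arbitrary oblivious sequences of matchings that mix globally.

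## 1 Introduction

Iterative load balancing distributes jobs in a network using only exchanges between neighbors. In the matching model, each round activates a matching of a graph on $n$ nodes, and matched nodes share their *tokens* as evenly as they can. Progress is measured by the *discrepancy*, the maximum load minus the minimum load. With divisible load the process is linear, and an initial discrepancy $K$ falls to 1 within the *spectral bound* of $O(\tau_{\rm rel}\log(Kn))$ rounds, where $\tau_{\rm rel}$ is the relaxation time.

For indivisible tokens, a series of papers [15, 8, 17, 1] has lowered the discrepancy achieved in that time, most recently to 3. The process keeps improving until the discrepancy is at most 1. This can take $\Omega(n)$ rounds [13], so the spectral bound alone cannot describe the last stage.

**Open Question.** Given a graph and a number of tokens, how many rounds does the discrete process need to become perfectly balanced?

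**Our Results.** The answer depends on the *offset* $r$, the distance of the number of tokens from the nearest multiple of $n$. Suppose that $r$ tokens are missing from a full level. Then the last token above that level has to find one of $r+1$ vacancies. We show that this search and the spectral bound account for the whole running time.

**Theorem (simplified version of Theorem 2.3).** *For i.i.d. matchings on any connected graph, $K=n^{\Theta(1)}$ and any offset $r$, the worst-case number of rounds needed to reach discrepancy at most 1 with probability $1-1/n$ is*
$$\Theta\big((\tau_{\rm rel}+\tau_{\rm meet}(r+1))\cdot\log n\big).$$

The upper bound extends to balancing circuits and, with the full spectral term, to all $K$. We also prove $\tau_{\rm meet}(k)\le H/k+\tau_{\rm rel}$, where $H$ is the sum of all inverse spectral gaps. Perfect balance is therefore reached within the spectral bound whenever $r+1\ge H/\tau_{\rm rel}$. With standard random matchings, this covers every offset on the cycle and every $r\ge\log n$ on the two-dimensional torus.

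| Reference | Rounds | Discrepancy | Graphs |
|---|---|---|---|
| [17] | spectral bound | $O(1)$ | regular |
| [1] | spectral bound | 3 | all |
| Theorem 2.3 | spectral bound $+\,O(\tau_{\rm meet}(r+1)\log n)$ | **1** | all |

*Table 1: Results for i.i.d. random matchings.*

### 1.1 Related Work

Rabani, Sinclair and Wanka [15] compared the discrete and continuous processes on general graphs, and Friedrich and Sauerwald [8] analyzed randomized rounding. Sauerwald and Sun [17] obtained constant discrepancy on regular graphs. Our starting point is the theorem of Berenbrink et al. [1], which gives discrepancy 3 on all graphs with probability $1-\exp(-\log^{1-c}n)$. Discrepancy 2 was established for the hypercube in [12] and for the complete graph in [2].

Perfect balance is also studied as *quantized consensus*, where meeting and hitting times give polynomial upper bounds [7, 18]. With three load values, it becomes two-type annihilation. For a close variant of the asynchronous three-valued process with $r>0$, Rybicki et al. [16], building on Draief and Vojnović [5], prove the bound $O(\tau_{\rm rel}\,n\log(n)/r)$. Corollary 2.4 below replaces $n\tau_{\rm rel}$ by $H$, which is never larger and is smaller by a factor $\Theta(n)$ on the cycle. It also allows arbitrary loads.

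Haslegrave and Keevash [9] treat balanced annihilation of independently moving particles on expanders. The view of the minority type as walks among moving traps comes from work on $\mathbb Z^d$; see [4, 6].

**Road Map.** Section 2 states the model and results, Section 3 outlines the proof, and Section 4 lists open problems. Sections 5–8 contain the analysis. The appendix treats independent walks and records the results that we quote.

## 2 Model and Main Results

Let $G=(V,E)$ have $n$ nodes, with $n$ sufficiently large. The load vector after round $t$ is $X^{(t)}$. There are $m$ tokens, $\bar x=m/n$, and $r=\min_{h\in\mathbb Z}|m-hn|$. Loads are row vectors and test functions are column vectors. The operations $x^+$, $x^-$, $|x|$, $x^2$ and $\min$, as well as inequalities between vectors or matrices, are entrywise. We write $\Pi$ for the projection onto constant vectors. The letter $C$ denotes constants that may change between occurrences.

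### 2.1 Process Definition

In round $t$, the endpoints of a matched edge with total load $\sigma$ receive $\lceil\sigma/2\rceil$ and $\lfloor\sigma/2\rfloor$, in an order decided by a fair coin. The coins are independent of each other and of the matchings.

The *cells* of a round are its matched edges and the singletons of its unmatched nodes. The matrix $M^{(t)}$ averages over the cells of round $t$, and $M^{[s,t]}=M^{(s)}\cdots M^{(t)}$.

We allow negative loads. The process commutes with adding an integer to all loads and, in law, with negation. The maximum never increases and the minimum never decreases. Two runs with the same coins preserve the entrywise order.

We describe $Y=X-h$, for an integer $h$, by labelled *particles*. Node $u$ holds $Y_u^+$ *surplus tokens* and $Y_u^-$ *holes*. A round acts on each matched edge as follows.

> 1. *Cancelling step.* Remove pairs of a surplus token and a hole until at most one type remains.
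> 2. *Splitting step.* Pair up the remaining particles and send the members of each pair to opposite endpoints, in random order. A leftover particle goes to a random endpoint.

Pairs are formed by a fixed rule, and all random choices are fair and independent. This produces the same loads as the original process. The number of particles, $\|Y\|_1$, never increases.

### 2.2 Properties of Matchings

A *walker* moves in each round to a uniformly random node of its cell. *Independent* walkers use the same matchings and independent choices. Two paths *meet* if they lie in the same cell in some round.

**Definition 2.1.** A sequence of matchings is *homogeneous* if it is i.i.d. (then put $b=1$) or deterministic with period $b$. Let $1=\mu_1\ge\mu_2\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $S=\mathbf E[M^{[1,b]}(M^{[1,b]})^{T}]$. We assume that the edges used form a connected spanning subgraph, so that $\mu_2<1$. Set
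$$\tau_{\rm rel}=b\left\lceil\frac1{1-\mu_2}\right\rceil,\qquad H=b\sum_{i\ge2}\frac1{1-\mu_i}.$$
Start $k+1$ independent walkers at independent uniform nodes. Let $s_k(t)$ be the probability, over the matchings and the walkers, that the first walker meets none of the others in $t$ rounds. Then $\tau_{\rm meet}(k)$ is the least multiple $t$ of $b$ with $s_k(t)\le0.99$.

Clearly $\tau_{\rm meet}(k)$ is non-increasing in $k$. For homogeneous sequences, we take all interval lengths in the proofs to be multiples of $b$. For $x\perp\mathbf 1$,
$$\mathbf E\|xM^{[1,t]}\|_2^2\le e^{-t/\tau_{\rm rel}}\|x\|_2^2,\qquad\text{and hence}\qquad \mathbf E\|M^{[1,t]}-\Pi\|_F^2\le ne^{-t/\tau_{\rm rel}}.\tag{2.1}$$

**Definition 2.2.** An interval of rounds is *flat* if all entries of its matrix lie within $(1\pm n^{-5/2})/n$. A possibly random sequence of matchings is *$\tau_{\rm global}$-good* if each interval of $\tau_{\rm global}$ rounds is flat with probability at least $1-n^{-3}$.

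Every $(\tau_{\rm global},\tau_{\rm local})$-good sequence in the sense of [1] is $\tau_{\rm global}$-good.

### 2.3 Main Results

Let $\tau_{\rm perf}(K,r)$ be the least $t$ such that $\Pr[\operatorname{disc}(X^{(t)})\le1]\ge1-1/n$ for every initial vector with discrepancy at most $K$ and offset $r$.

**Theorem 2.3.** *Consider a homogeneous sequence of matchings on any connected graph, and let $K\ge2$.*

1. *For every $c>0$ there is a constant $C=C(c)$ such that every initial vector with discrepancy at most $K$ and offset $r$ satisfies*
$$\Pr[\operatorname{disc}(X^{(t)})\le1]\ge1-n^{-c}\quad\text{for all } t\ge C\big(\tau_{\rm rel}\log(Kn)+\tau_{\rm meet}(r+1)\log n\big).$$
2. *If $\tau_{\rm meet}(r+1)\ge6\tau_{\rm rel}$, then $\tau_{\rm perf}(K,r)=\Omega(\tau_{\rm meet}(r+1)\log n)$.*
3. *If the matchings are i.i.d. and $K=n^{\Theta(1)}$, then*
$$\tau_{\rm perf}(K,r)=\Theta\big((\tau_{\rm rel}+\tau_{\rm meet}(r+1))\log n\big).$$

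*No constant depends on the graph, the matchings or $r$.*

Lemma A.2 gives $n/(200k)\le\tau_{\rm meet}(k)\le H/k+b$. This yields a purely spectral form.

**Corollary 2.4.** *In Theorem 2.3(1), $O\big(\tau_{\rm rel}\log(Kn)+H\log(n)/(r+1)\big)$ rounds suffice. In Theorem 2.3(3), if $H=O(n)$, then $\tau_{\rm perf}(K,r)=\Theta\big((\tau_{\rm rel}+n/(r+1))\log n\big)$.*

The next theorem applies under the hypothesis of [1, Theorem 2.3] and does not need its local mixing condition.

**Theorem 2.5.** *Consider a $\tau_{\rm global}$-good sequence and an initial vector with discrepancy at most $K$ and offset $r$. With probability $1-O(n^{-2})$, the discrepancy is at most 1 after*
$$O\left(\tau_{\rm global}\cdot\Big(\frac{\log(Kn)}{\log n}+\frac n{r+1}\Big)\right)$$
*rounds. For discrepancy at most 2, the term $n/(r+1)$ can be omitted.*

**Application to Balancing Circuits.** Here $b$ is the length of the circuit, and $\mu_2\le\lambda(M^{[1,b]})$ in the notation of [1]. Thus $\tau_{\rm rel}\log(Kn)$ is at most a constant times the spectral bound used there.

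**Application to Random Matchings.** Suppose each edge is chosen with probability at least $p_{\min}$. Let $\Delta$ be the maximum degree and $P$ the diffusion matrix of [1]. Then $I-S\succeq p_{\min}\Delta(I-P)$, so our first term is again within the spectral bound of [1]. Table 2 evaluates our bounds using the standard Laplacian spectra.

| Graph | $\tau_{\rm rel}$ | $H$ | $\tau_{\rm perf}(K,r)/\log n$ |
|---|---|---|---|
| cycle | $n^2$ | $n^2$ | $\Theta(n^2)$ |
| 2-dimensional torus | $n$ | $n\log n$ | $O(n+n\log(n)/(r+1))$ |
| torus of fixed dimension $d\ge3$ | $n^{2/d}$ | $n$ | $\Theta(n^{2/d}+n/(r+1))$ |
| hypercube | $\log n$ | $n$ | $\Theta(\log n+n/(r+1))$ |
| regular expander | $1$ | $n$ | $\Theta(n/(r+1))$ |

*Table 2: Orders of magnitude for i.i.d. matchings with all edge probabilities $\Theta(1/\Delta)$, and $K=n^{\Theta(1)}$.*

**Application to the Asynchronous (Single Edge) Model.** One uniformly random edge per round is an i.i.d. sequence of matchings, so all three parts of Theorem 2.3 apply.

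### 2.4 Comparison of our Techniques with Previous Work

Lemmas 5.1 and 5.2 adapt the supermartingale proof of negative association in [1, Lemma 5.1] to two types of particles. They are also relatives of Liggett's comparison inequality for exclusion [10, Chapter VIII]. Setting some tokens aside, as in Lemma 7.1, is an idea from [1, Section 7.3]. The last-exit decomposition in Lemma 5.3 and the second-moment argument in Lemma A.2 are classical techniques, and Lemma A.1 uses expander pruning in the style of [3].

The main new step is Proposition 6.1. It shows that the number of particles decays at a constant rate per epoch, although an epoch may be too short for global mixing and the two types may be equally numerous.

## 3 An Outline of the Analysis

Let $h=\lceil\bar x\rceil$, $k=hn-m+1$ and $T=\tau_{\rm rel}+\tau_{\rm meet}(k)$. By symmetry it is enough to eliminate all surplus tokens of $X-h$.

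1. **Discrepancy $K$ → polynomially many particles.** This takes the spectral bound and uses known concentration results.
2. **Polynomially many → $O(k)$ particles** (Section 6). If the expected densities of surplus tokens and holes nearly agree after an epoch of $O(T)$ rounds, a constant fraction cancel in the next epoch. Disagreement comes from rounding errors, whose variance is bounded in terms of the number of particles. We therefore prove that the errors and the particles decay together.
3. **$O(k)$ particles → no surplus** (Section 7). In $O(T\log n)$ rounds, either all surplus tokens or an eighth of the holes disappear, with high probability. A constant number of repetitions suffices.

## 4 Summary and Open Problems

For i.i.d. matchings and polynomial initial discrepancy, the high-probability time to perfect balance is determined by two parameters of independent random walks. Our constants are large, and we have not optimized them.

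Three questions remain. We do not determine the *expected* time. Our lower bound of order $\tau_{\rm rel}\log n$ needs $K\ge n^{\Omega(1)}$, so smaller initial discrepancies may be balanced faster. Finally, for balancing circuits our bounds match only up to the additive spectral term.

## 5 Association and Capacity Results

In this section the matchings of rounds $1,\dots,t$ are fixed, $M=M^{[1,t]}$, and the process starts from $y\in\mathbb Z^n$.

### 5.1 Comparison with Independent Walkers

For positive functions $\alpha,\beta$ on $V$, let $\Phi_{\alpha,\beta}(y)=\prod_u\alpha_u^{y_u^+}\beta_u^{y_u^-}$.

**Lemma 5.1.** *If $\alpha\beta\ge1$, then $\mathbf E\,\Phi_{\alpha,\beta}(Y^{(t)})\le\Phi_{M\alpha,M\beta}(y)$. For one round, the inequality holds for the factor of each cell separately. Moreover, for every $g$,*
$$\mathbf EY^{(t)}=yM,\qquad \mathbf E|Y^{(t)}|\le|y|M,\qquad \operatorname{Var}\langle Y^{(t)},g\rangle\le\langle|y|M,g^2\rangle.\tag{5.1}$$

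*Proof.* Let $\bar\alpha,\bar\beta$ be the averages over a matched edge $\{u,v\}$. Cauchy–Schwarz gives $\bar\alpha\bar\beta\ge1$. A split pair of surplus tokens contributes $\alpha_u\alpha_v\le\bar\alpha^2$, and a leftover token contributes $\bar\alpha$ in expectation. The same holds for holes with $\beta$. A cancelled pair contributes $1\le\bar\alpha\bar\beta$. Different cells are independent, and averaging preserves $\alpha\beta\ge1$. Backward induction over the rounds proves the inequality.

The first two relations in (5.1) hold cell by cell. For the third, take $\alpha=e^{\lambda g}$ and $\beta=e^{-\lambda g}$:
$$\log\mathbf Ee^{\lambda\langle Y^{(t)},g\rangle}\le\sum_u\Big(y_u^+\log(Me^{\lambda g})_u+y_u^-\log(Me^{-\lambda g})_u\Big).$$
The two sides agree to first order at $\lambda=0$. Comparing second derivatives gives the variance bound. ∎

**Lemma 5.2.** *Let $I$ be a set of surplus tokens and $J$ a set of holes. Replace these particles by independent walkers with the same starting nodes, and let $U$ be the probability that no $I$-walker meets a $J$-walker. Then all particles of $I\cup J$ survive $t$ rounds with probability at most $U$.*

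*Proof.* Let $U_s(w)$ be the same avoidance probability for rounds $s+1,\dots,t$ and starting positions $w$. Evaluate it at the true positions at time $s$, and set it to zero once a particle of $I\cup J$ is cancelled. It suffices to show that this is a supermartingale.

If a cell contains particles of both $I$ and $J$, one of them is cancelled. Otherwise, $U_{s-1}$ is the expectation of $U_s$ under independent moves. Replace these by the true moves, one cell at a time.

Consider a cell without $J$-particles; the other case is symmetric. Given the future paths of the $J$-walkers, the avoidance probability is $\prod_{i\in I}q(w_i)$ for a single function $q\ge0$. A split pair inside $I$ contributes $q(u)q(v)\le\big((q(u)+q(v))/2\big)^2$. All other surviving particles of $I$ in the cell move independently. Hence the expectation does not increase. ∎

### 5.2 The Capacity of a Path

Let $\gamma=(\gamma_0,\dots,\gamma_t)$ be a possible path of a walker, with cells $C_1,\dots,C_t$. Let $g_s^\gamma(u)$ be the probability that a walker at $u$ at time $s$ meets $\gamma$ in rounds $s+1,\dots,t$. Then $g^\gamma_{s-1}$ equals 1 on $C_s$, and equals the cell average of $g_s^\gamma$ elsewhere. Define
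$$\operatorname{cap}(\gamma)=\sum_ug_0^\gamma(u),\qquad p(\gamma)=\operatorname{cap}(\gamma)/n.$$
Averaging over the matchings and over a path with uniform start gives
$$s_k(t)=\mathbf E\,(1-p(\gamma))^k.\tag{5.2}$$
For $f\ge0$, let $\nu_f(\gamma)=f(\gamma_0)\prod_s|C_s|^{-1}$ be the path measure with initial weights $f$.

**Lemma 5.3.** *For all $f\ge0$, $v\in V$ and $\kappa,L>0$,*
$$\nu_f\big(\gamma_t=v,\ \operatorname{cap}(\gamma)\ge\kappa,\ \langle f,g_0^\gamma\rangle\le L\big)\le L/\kappa.$$

*Proof.* Let $f_s=fM^{[1,s]}$ and $e_s=\sum_{u\in C_s}(1-g_s^\gamma(u))\ge0$. Since $f_s$ is constant on the cells of round $s$,
$$\langle f_{s-1},g^\gamma_{s-1}\rangle-\langle f_s,g_s^\gamma\rangle=e_sf_s(\gamma_s).$$
Summing gives $\langle f,g_0^\gamma\rangle=\sum_se_sf_s(\gamma_s)$. The case $f=\mathbf 1$ gives $\operatorname{cap}(\gamma)=\sum_se_s$. So every path in the event has $f_s(\gamma_s)\le L/\kappa$ for some $s$.

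Group the paths that end at $v$ and have this property by the last such $s$ and by $(\gamma_s,\dots,\gamma_t)$. The $\nu_f$-mass of a group is $f_s(\gamma_s)$ times its $\nu_{\mathbf 1}$-mass. Finally, $\nu_{\mathbf 1}(\gamma_t=v)=1$. ∎

Now let every matched edge swap the contents of its endpoints with probability $1/2$. We call the resulting $n$ trajectories *lines*.

**Lemma 5.4.** *Condition on $\gamma$ being a line, and let $R$ count the lines that meet it, including itself. Then $\mathbf ER=\operatorname{cap}(\gamma)$. Moreover, $\operatorname{cap}(\gamma)\ge\log_2(1/M_{\gamma_0,\gamma_t})$.*

*Proof.* The conditioning fixes only the coins of $C_1,\dots,C_t$. Every line moves as a walker until it enters one of these cells, which proves the first claim.

Fix all other coins, and thereby the lines. Toss the coins of $C_1,\dots,C_t$ afresh, and view the distribution of the trajectory from $\gamma_0$ as masses on the fixed lines. Initially $\gamma$ has mass 1. The only change in round $s$ is that the masses of the lines in $C_s$ are averaged.

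The smallest mass among $\gamma$ and the lines met so far is at worst halved when a new line is met, and otherwise does not decrease. So $\gamma$ ends with mass at least $2^{-R}$. By Jensen's inequality, $M_{\gamma_0,\gamma_t}\ge\mathbf E2^{-R}\ge2^{-\operatorname{cap}(\gamma)}$. ∎

## 6 Reducing the Number of Particles

**Proposition 6.1.** *There is an absolute constant $C$ with the following property. Consider a homogeneous sequence, an integer $k\ge1$, and $T=\tau_{\rm rel}+\tau_{\rm meet}(k)$. If the initial vector $y\in\mathbb Z^n$ satisfies $|\sum_uy_u|\le k$, then*
$$\Pr\big[\|Y^{(t)}\|_1>Ck\big]\le Cn\|y\|_2^2\,e^{-t/(CT)}.$$

Call a path on an interval *wide* if $p(\gamma)\ge1/(2k)$, and *narrow* otherwise. Split the matrix of the interval as $M=M'+M''$, where $M'$ collects the wide paths and $M''$ the narrow ones. Lemma 5.3, with $f$ a unit vector and $L=1$, gives
$$M'_{u,v}\le2k/n.\tag{6.1}$$

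We first show that many walkers cannot owe their meetings to only a few partners.

**Lemma 6.2.** *Fix the matchings and consider finitely many independent walkers. Join two walkers if they meet, and let $A$ be the number of non-isolated walkers. The maximum number of disjoint edges in this graph has expectation at least $\mathbf EA/6$.*

*Proof.* In the first round in which a walker is not alone in its cell, let it point to a uniformly random other walker in that cell. Pointers are drawn before the moves of the round, in the order of the labels. Let $B$ be the number of walkers that ever receive a pointer.

Suppose $i$ has just pointed to $j$. They are in the same cell, so they are exchangeable as targets of later pointers from the other walkers. Thus, conditionally on the past, the probability that $j$ receives a later pointer is at most the probability that $i$ ever receives one. Exactly $A-B$ pointers are followed by another pointer to the same target. Summing over $i$ gives $\mathbf E[A-B]\le\mathbf EB$.

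Keep one pointer into each target. These $B$ arcs form vertex-disjoint directed paths and cycles, so they contain at least $B/3$ disjoint edges. ∎

**Lemma 6.3 (Key Lemma).** *Fix the matchings of two consecutive intervals, with matrices $M_1$ and $M_2$. Suppose that $a:=\|y\|_1\ge10^4k$. With $c_0=5\cdot10^{-6}$, the vector $Y$ after both intervals satisfies*
$$\mathbf E\|Y\|_1\le(1-c_0)a+\|yM_1\|_1+\big\||y|M_1M_2''\big\|_1.$$

*Proof.* We may assume that each of the last two terms is at most $a/10$, since otherwise the claim follows from $\|Y\|_1\le a$.

Fix sets $I$ of surplus tokens and $J$ of holes that together omit at most $10^{-5}a$ particles. We bound the probability that all of $I\cup J$ survive. By Lemma 5.2, it suffices to bound the probability that the corresponding independent walkers avoid each other in the second interval.

*Step 1: A common distribution.* Let $f_I$ and $f_J$ give the expected numbers of $I$-walkers and $J$-walkers at each node after the first interval. Put $f=\min(f_I,f_J)$. Then $f\le|y|M_1/2$ and
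$$\|f\|_1\ge\tfrac12(a-\|yM_1\|_1)-10^{-5}a\ge0.44a.$$
Let $\ell=\lfloor\|f\|_1\rfloor\ge0.4a$, and let $\nu=\nu_f/\|f\|_1$ on paths of the second interval. A *slot* is empty with probability $1/2$, and otherwise holds a path drawn from $\nu$.

For any set $\mathcal A$ of paths, the expected number of $I$-walkers following a path in $\mathcal A$ is at least $\ell\nu(\mathcal A)$. So none does with probability at most
$$e^{-\ell\nu(\mathcal A)}\le(1-\nu(\mathcal A)/2)^\ell.$$
Hence replacing the $I$-walkers by $\ell$ independent red slots does not decrease the avoidance probability. For the same reason, we may then replace the $J$-walkers by $\ell$ independent blue slots.

*Step 2: Red and blue slots meet.* We have $\nu(\text{narrow})=\|fM_2''\|_1/\|f\|_1\le1/8$. Summing Lemma 5.3 over $v$ gives
$$\nu\big(\text{wide},\ \langle f,g_0^\gamma\rangle\le2\big)\le4k/\|f\|_1\le10^{-3}.$$
A path with $\langle f,g_0^\gamma\rangle>2$ meets any other slot with probability at least $1/\|f\|_1$. There are $2\ell-1\ge\|f\|_1$ other slots. Thus a nonempty slot is non-isolated with probability at least $0.87(1-1/e)>1/2$. By Lemma 6.2, the meeting graph has at least $\ell/12$ disjoint edges in expectation.

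The slots are i.i.d., so we may assign their colors by an independent random bisection. Each edge is then red–blue with probability at least $1/2$. The maximum number $Z$ of disjoint red–blue edges therefore satisfies $\mathbf EZ\ge\ell/24$. Changing one slot changes $Z$ by at most 1, so Fact A.4 gives
$$\Pr[Z=0]\le e^{-\ell/576}\le e^{-a/1440}.$$

*Step 3: Union bound.* There are at most $(10^5e)^{10^{-5}a}\le e^{a/7000}$ choices of $(I,J)$. Since $a\ge10^4$, more than $10^{-5}a$ particles are cancelled with probability at least $1/2$. ∎

*Proof of Proposition 6.1.* Assume $y\ne0$. Write $\|x\|=\sqrt n\|x\|_2\ge\|x\|_1$ and $x^\circ=x-x\Pi$. Put $\delta=c_0/36$.

**Epochs.** By Lemma A.1, we can choose $t_0=O(T)$ with $e^{-t_0/\tau_{\rm rel}}\le\delta^2/4$ and $s_k(t_0)\le\delta^2/8$. An *epoch* consists of $2t_0$ rounds. Let $M_j=M_j'+M_j''$ be the matrix of epoch $j$, and put $\bar M=\mathbf EM_j$ and $\bar M''=\mathbf EM_j''$. For $x\ge0$,
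$$\|x\bar M\|\le\|x\|_1+\delta\|x\|,\qquad\|x\bar M''\|\le\delta\|x\|.\tag{6.2}$$
The first inequality follows from (2.1).

For the second, note that a narrow path is also narrow on the first half of the epoch. Let $x'$ be the expected image of $x$ under the narrow part of that half, so $\|x'\|\le\|x\|$. By (5.2), a uniformly started path is narrow on that half with probability at most $2s_k(t_0)\le\delta^2/4$. Cauchy–Schwarz gives $\|x'\|_1\le\delta\|x\|/2$. Applying (2.1) to the second half yields $\|x\bar M''\|\le\|x'\|_1+\delta\|x'\|/2\le\delta\|x\|$.

**Particle density.** Let $Y_j$ be the vector after $j$ epochs. The events $\mathcal E_j=\{\|Y_j\|_1>k/\delta^2\}$ decrease in $j$. Define
$$F_j=\mathbf E\big[\mathbf 1_{\mathcal E_j}|Y_j|\big],\qquad a_j=\|F_j\|_1.$$
Then $\Pr[\mathcal E_j]\le\delta^2a_j/k$. By (5.1), $F_{j+1}\le F_j\bar M$, and so
$$\|F_{j+1}\|\le a_j+\delta\|F_j\|.\tag{6.3}$$

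**Rounding errors.** Let $\xi_{j+1}=\mathbf 1_{\mathcal E_j}(Y_{j+1}-Y_jM_{j+1})$. By (5.1), this has mean zero given the past and the matchings of epoch $j+1$. Also, for every fixed $g$,
$$\mathbf E|\xi_{j+1}|\le2F_j\bar M,\qquad\mathbf E\langle\xi_{j+1},g\rangle^2\le\langle F_j\bar M,g^2\rangle.$$
We keep an error in a vector $w_j$ until it has travelled along a wide path, and then transfer it to a vector $z_j$. Starting from $z_0=y$ and $w_0=G_0=0$, define
$$z_{j+1}=z_jM_{j+1}+w_jM'_{j+1},\qquad w_{j+1}=w_jM''_{j+1}+\xi_{j+1},\qquad G_{j+1}=G_j\bar M''+2F_j\bar M.$$
On $\mathcal E_j$ we have $Y_j=z_j+w_j$. By induction, for every fixed $g$,
$$\mathbf E|w_j|\le G_j,\qquad\mathbf E\langle w_j,g\rangle^2\le\langle G_j,g^2\rangle.\tag{6.4}$$
Indeed, the cross term with $\xi_{j+1}$ vanishes, $M''_{j+1}$ is independent of $w_j$, and $(M''_{j+1}g)^2\le M''_{j+1}(g^2)$. From (6.2),
$$\|G_{j+1}\|\le\delta\|G_j\|+2\|F_j\|.\tag{6.5}$$
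Apply (6.4) to the columns of the independent matrix $M'_{j+1}$ and use (6.1):
$$\mathbf E\|w_jM'_{j+1}\|^2\le n\sum_uG_j(u)\,\mathbf E\sum_v(M'_{j+1})_{u,v}^2\le2k\|G_j\|.$$
Together with (2.1), this shows that $\zeta_j:=\mathbf E\|z_j^\circ\|^2$ satisfies
$$\zeta_{j+1}\le2\delta^2\zeta_j+4k\|G_j\|.\tag{6.6}$$

**Cancellation.** On $\mathcal E_j$, we have $Y_jM_{j+1}=z_{j+1}+w_jM''_{j+1}$. The entries of this vector sum to at most $k$ in absolute value, so
$$\|Y_jM_{j+1}\|_1\le k+\|z^\circ_{j+1}\|+2\|w_jM''_{j+1}\|_1.$$
Apply Lemma 6.3 on $\mathcal E_j$ to epochs $j+1$ and $j+2$. Taking expectations and using (6.2), (6.4) and Cauchy–Schwarz gives
$$a_{j+2}\le(1-c_0)a_j+k\Pr[\mathcal E_j]+\sqrt{\Pr[\mathcal E_j]\,\zeta_{j+1}}+2\delta\|G_j\|+\delta\|F_j\|.\tag{6.7}$$

**Induction.** Let $B_j=2\|y\|^2(1-c_0/2)^{j/2}$, so that $B_{j+1}\ge0.9B_j$. We claim
$$a_j\le B_j,\qquad\|F_j\|\le2B_j,\qquad\|G_j\|\le5B_j,\qquad\zeta_j\le25kB_j.$$
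These bounds hold for $j=0$, and $a_1\le a_0\le B_1$. Given the four bounds at $j$, inequalities (6.3), (6.5) and (6.6) give the last three at $j+1$. Then (6.7) gives
$$a_{j+2}\le(1-c_0+\delta^2+5\delta+10\delta+2\delta)B_j\le B_{j+2}.$$
This proves the claim. Hence $\Pr[\mathcal E_j]\le B_j$, and the proposition follows because an epoch has $O(T)$ rounds. ∎

## 7 From Few Particles to Perfect Balance

**Lemma 7.1.** *Fix the matchings of two consecutive intervals, the first of them flat. Suppose there are initially $D\le n^2$ holes and at most $D$ surplus tokens. Then, except with probability*
$$2n^3\,\mathbf E_\gamma(1-p(\gamma))^{D/4},$$
*either no surplus token or at most $7D/8$ holes remain at the end. Here $\gamma$ is a uniformly started path on the second interval.*

*Proof.* Let $y$ be the initial vector, and assume $y^+\neq0$. Keep $N=\min(\|y^+\|_1,\lceil D/8\rceil)$ surplus tokens and delete the others. With the same coins, the reduced process stays below the original one, and the difference of their totals is constant. So if the reduced process loses all its surplus, the original process has at least $N$ cancellations, which suffices. From now on, $Y$ denotes the reduced process.

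Number the rounds of the second interval $1,\dots,t$. Fix a path $\gamma$, a surplus token $i$ and a number $\theta>1$. Put $g_s=g_s^\gamma$ for $s<t$, and let $g_t$ be the indicator of the node $\gamma_t$. Define
$$\alpha_s=1-g_s+\theta g_s,\qquad\beta_s=1-g_s+g_s/\theta,\qquad\Psi_s=\Phi_{\alpha_s,\beta_s}(Y^{(s)}).$$
Cauchy–Schwarz gives $\alpha_s\beta_s\ge1$. Let $\mathcal A_s$ be the event that $i$ follows $\gamma$ and survives up to time $s$. We claim that
$$\mathbf E[\mathbf 1_{\mathcal A_s}\Psi_s\mid\text{past}]\le|C_s|^{-1}\,\mathbf 1_{\mathcal A_{s-1}}\Psi_{s-1}.\tag{7.1}$$
Cells other than $C_s$ are covered by Lemma 5.1. Before the round, $C_s$ contributes exactly $\theta^\sigma$, where $\sigma$ is its total signed load. If $i$ survives, the cell then holds $\sigma$ surplus tokens and no holes, so it contributes at most $\theta^\sigma$. A surviving $i$ moves to $\gamma_s$ with probability $1/|C_s|$. This proves (7.1).

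On $\mathcal A_t$ we have $\Psi_t\ge\theta$. Hence $\Pr[\mathcal A_t]\le\nu_{\mathbf 1}(\gamma)\,\theta^{-1}\mathbf E\Psi_0$. Write $p=p(\gamma)$ and $q=1-p$. Apply Lemma 5.1 to the flat interval, and use $(1+n^{-5/2})^{2n^2}\le2$ and $q+p\theta\le\theta$:
$$\theta^{-1}\mathbf E\Psi_0\le2(q+p\theta)^{N-1}(q+p/\theta)^D.$$
If $q>0$, take $\theta=2/q$. Then
$$q+p\theta=(1+p^2)/q\le q^{-2},\qquad q+p/\theta=q(1+p/2)\le q^{1/2}.$$
As $N-1\le D/8$, we get $\Pr[\mathcal A_t]\le2\nu_{\mathbf 1}(\gamma)q^{D/4}$. If $q=0$, the same bound follows by letting $\theta\to\infty$. Now sum over the at most $n^2$ tokens and over all paths, whose total $\nu_{\mathbf 1}$-mass is $n$. ∎

## 8 Proofs of our Main Results

*Proof of Theorem 2.3(1).* Let $h=\lceil\bar x\rceil$, $Y=X-h$, $k=hn-m+1\ge r+1$ and $T=\tau_{\rm rel}+\tau_{\rm meet}(k)$. We use a constant number of steps, each of which fails with probability $O(n^{-c-1})$.

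By (2.1) and Markov's inequality, $\|M^{[1,t]}-\Pi\|_F\le1/(2K\sqrt n)$ for some $t=O(\tau_{\rm rel}\log(Kn))$. These rounds are then $(K,1)$-smoothing, and Fact A.3(a) with $\lambda=n$ gives $\|Y^{(t)}\|_2^2\le4n^3$. By Proposition 6.1, at most $Ck$ particles remain after $O(T\log n)$ further rounds.

Next, run stages that consist of two intervals of $C'T\log n$ rounds each. For a large enough constant $C'$, the first interval is flat except with probability $n^{-c-1}$, by (2.1). While a surplus token exists, the number of holes satisfies $k\le D\le Ck\le n^2$. Averaging over the matchings of the second interval, Jensen's inequality, (5.2) and Lemma A.1 bound the error in Lemma 7.1 by
$$2n^3s_k(C'T\log n)^{1/4}\le n^{-c-1}.$$
Each successful stage removes the surplus or multiplies $D$ by at most $7/8$. So after $O(1)$ stages, $\max_uX_u\le\lceil\bar x\rceil$. The same argument for $-X$ gives $\min_uX_u\ge\lfloor\bar x\rfloor$. In both cases $\tau_{\rm meet}(k)\le\tau_{\rm meet}(r+1)$. ∎

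*Proof of Theorem 2.3(2).* Let $k=r+1$. Place one surplus token and $k$ holes on uniformly random distinct nodes, relative to the level $h=1$. The offset is $r$, and the discrepancy equals 2 as long as the token survives. We may move the particles along the lines of Lemma 5.4. Given the lines and the start of the token, it survives with probability
$$\binom{n-R}{k}\Big/\binom{n-1}{k}\ge\psi(n-R),\qquad\text{where }\psi(x)=\prod_{i=0}^{k-1}\Big(\frac{x-i}{n-i}\Big)^+.$$
The function $\psi$ is convex. By Lemma 5.4, the survival probability given the matchings and the token's line $\gamma$ is at least $\psi(nq)$, where $q=1-p(\gamma)$.

We claim that $\psi(nq)\ge q^{3k}$ whenever $q^k\ge n^{-1/5}$.

- If $q\ge2/3$, each factor is at least $2q-1\ge q^3$, because $i\le n/2$.
- If $q<2/3$, then $k\le\log n$ and $nq\ge n^{4/5}\ge2k$. Each factor is then at least $q/2\ge q^3$.

By (5.2) and Jensen's inequality, the token survives $t$ rounds with probability at least $s_k(t)^3-n^{-3/5}$. Take $t=j(\tau_{\rm meet}(k)-b)$ with $j=\lfloor(\log_2n)/5\rfloor-2$. Lemma A.1 gives $s_k(t)\ge2n^{-1/5}$, so the survival probability exceeds $1/n$. The same is true for some fixed placement. ∎

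*Proof of Theorem 2.3(3).* By parts (1) and (2), it remains to show that $\tau_{\rm perf}(K,r)=\Omega(\tau_{\rm rel}\log n)$. Here $S=\mathbf EM^{(1)}$. Let $\varphi\perp\mathbf 1$ be an eigenvector for $\mu_2$ with $\|\varphi\|_1=2$. Put $K-1$ tokens on each node with $\varphi_u>0$, and add at most one token per node to make the offset $r$. Then
$$\mathbf E\langle X^{(t)},\varphi\rangle\ge\mu_2^t(K-2).$$
We always have $\langle X^{(t)},\varphi\rangle\le\operatorname{disc}(X^{(t)})\le K$. At $t=\tau_{\rm perf}(K,r)$, the expectation is therefore at most $1+K/n$, and so $\mu_2^{-t}\ge n^{\Omega(1)}$. Since $\operatorname{tr}S\ge n/2$, we have $\mu_2\ge1/3$ and hence $\log(1/\mu_2)\le2(1-\mu_2)$. The claim follows. ∎

*Proof of Theorem 2.5.* Let $h$ be an integer with $0\le hn-m\le2n$, and put $k=hn-m+1$. A *window* is an interval of $\tau_{\rm global}$ rounds. We show that $\max_uX_u\le h$ after $O(\log(Kn)/\log n+n/k)$ windows, with probability $1-O(n^{-2})$.

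A flat window divides the discrepancy of a real vector by at least $n$. By Markov's inequality, at least half of the first $2\lceil\log(2Kn)/\log n\rceil$ windows are flat, except with probability $2n^{-3}$. Fact A.3(b) then shows that $X-h$ has at most $18n$ holes, except with probability $2n^{-2}$.

Let $d_i=18n(7/8)^i$ and $L_i=\lceil64n/d_i\rceil$. For each $i\ge0$ with $d_i\ge k$, run a stage of $1+2L_i$ windows. These stages use $O(n/k)$ windows in total. All are flat with probability $1-O(n^{-2})$, and we fix such matchings.

Let $\gamma$ be any path on the last $2L_i$ windows of stage $i$. After one window, a walker is at each node with probability at least $1/(2n)$, whatever its past. By Lemma 5.4, the piece of $\gamma$ in the next window has capacity at least $\log_2(n/2)\ge\log n$. Therefore
$$1-p(\gamma)\le\exp\big(-L_i\log(n)/(2n)\big).$$
If the stage starts with $d_{i+1}<D\le d_i$ holes, the error in Lemma 7.1 is thus at most $2n^{-4}$. So, except with total probability $O(n^{-3})$, every stage $i$ ends with no surplus or with at most $d_{i+1}$ holes. A surplus token requires at least $k$ holes, so none remains after the last stage.

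For discrepancy 1, take $h=\lceil\bar x\rceil$ and repeat the argument for $-X$. For discrepancy 2, let $h_0$ be an integer nearest to $\bar x$. Use $h=h_0+1$ for $X$ and $h=1-h_0$ for $-X$; in both cases $k\ge n/2$. ∎

## A Assorted Tools

### A.1 Basic Properties of the Meeting Time

Both lemmas concern homogeneous sequences.

**Lemma A.1.** *With $T=\tau_{\rm rel}+\tau_{\rm meet}(k)$, we have $s_k(t)\le2e^{-t/(3500T)}$. If $\tau_{\rm meet}(k)\ge6\tau_{\rm rel}$, then $s_k\big(j(\tau_{\rm meet}(k)-b)\big)\ge2^{-j-1}$ for all $j\ge1$.*

*Proof.* On $\Omega=V^{k+1}$, let $\mathcal P_t=\mathbf E[(M^{[1,t]})^{\otimes(k+1)}]$. Let $\mathcal K_t\le\mathcal P_t$ be the part in which the first walker meets no other. Then $\mathcal K_{t+t'}=\mathcal K_t\mathcal K_{t'}$, and $s_k(t)$ is the average row sum of $\mathcal K_t$.

The zero-sum vectors on $\Omega$ form the orthogonal sum of the spaces $(\mathbb R^V)^{\otimes(i-1)}\otimes\mathbf 1^\perp\otimes\mathbf 1^{\otimes(k+1-i)}$. Each of these is invariant under $(M^{[1,t]})^{\otimes(k+1)}$. Using (2.1) in coordinate $i$ and contractivity in the others gives
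$$\|\mathcal P_t-\Pi\|_{\rm op}\le e^{-t/(2\tau_{\rm rel})}.$$

For the upper bound, let $\mathcal K=\mathcal K_{\tau_{\rm meet}(k)}$. Its column sums lie in $[0,1]$ and have average at most $0.99$, so $\|\Pi\mathcal K\|_{\rm op}\le\sqrt{0.99}$. Hence $\|\mathcal P_{14\tau_{\rm rel}}\mathcal K\|_{\rm op}\le\sqrt{0.99}+e^{-7}\le0.996$. This gives $s_k(14jT)\le0.996^j$, which implies the bound.

For the lower bound, take $\mathcal P$ and $\mathcal K$ at time $\tau_{\rm meet}(k)-b\ge5\tau_{\rm rel}$. Then $\|\mathcal P-\Pi\|_{\rm op}\le1/8$, and $\mathcal P-\mathcal K$ has average row sum below $0.01$.

Starting from $B=\emptyset$, repeatedly add to $B$ a state $x$ with $\mathcal K(x,\Omega\setminus B)<1/2$. Every $x\in B$ satisfies $\mathcal P(x,B)+(\mathcal P-\mathcal K)(x,\Omega)>1/2$. Summing over $B$ shows that $\beta=|B|/|\Omega|$ always satisfies
$$\beta/2\le\beta^2+\beta/8+0.01.$$
This fails on $[1/30,1/3]$, and $\beta$ grows in steps of at most $1/4$. So the procedure stops with $\beta<1/30$. Every remaining state sends $\mathcal K$-mass at least $1/2$ to the remaining states, which proves the claim. ∎

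**Lemma A.2.** *We have $n/(200k)\le\tau_{\rm meet}(k)\le H/k+b$.*

*Proof.* Two uniform walkers share a cell in a given round with probability at most $2/n$. This gives the lower bound. For the upper bound, we first show
$$\sum_{d\ge0}\big(\mathbf E\|M^{[1,db]}\|_F^2-1\big)\le H/b.\tag{A.1}$$
In the periodic case, Hölder's inequality for Schatten norms [11] bounds the $d$-th term by $\sum_{i\ge2}\mu_i^d$.

In the i.i.d. case, let $M=M^{(1)}$. Consider $\mathcal T(A)=\mathbf E[MAM]$ on matrices with zero row and column sums, with the trace inner product. As $M$ is an orthogonal projection, $\mathcal T$ is self-adjoint and
$$0\le\langle A,\mathcal T(A)\rangle=\mathbf E\|MAM\|_F^2\le\mathbf E\|MA\|_F^2=\langle A,SA\rangle.$$
The left side of (A.1) equals $\langle I-\Pi,(1-\mathcal T)^{-1}(I-\Pi)\rangle$. Inversion reverses the order of positive definite operators. So this is at most $\langle I-\Pi,(I-S)^{-1}(I-\Pi)\rangle=H$, with the inverse taken on $\mathbf 1^\perp$.

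Now let $\ell=\lceil H/(bk)\rceil$. Let $W$ count the times $b,2b,\dots,\ell b$ at which a uniform walker $\gamma$ and a second, independent one occupy the same node. Given $\gamma$ and the matchings, $W$ has mean $\ell/n$. Coincidences at two given times that are $db$ apart have joint probability $n^{-2}\mathbf E\|M^{[1,db]}\|_F^2$. By (A.1),
$$\mathbf EW^2\le2\ell(\ell+H/b)/n^2\le4k\ell^2/n^2.$$
With probability at least $1/2$, the conditional second moment is at most $8k\ell^2/n^2$. In that case Cauchy–Schwarz gives $p(\gamma)\ge1/(8k)$. By (5.2), $s_k(\ell b)\le(1+e^{-1/8})/2<0.99$. ∎

### A.2 Quoted Results

A fixed sequence of $t$ matchings is *$(K,\varepsilon)$-smoothing* if $M^{[1,t]}$ maps every real vector of discrepancy at most $K$ to one of discrepancy at most $\varepsilon$.

**Fact A.3** ([1, Lemmas 5.2 and 5.6]). *Fix the matchings, and let the initial discrepancy be at most $K$, where $K>1$.*

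*(a) If the sequence is $(K,1)$-smoothing, then $\Pr[|X_u^{(t)}-\bar x|\ge\lambda]\le2e^{-(\lambda-1)^2/4}$ for all $u\in V$ and $\lambda\ge1$.*

*(b) If it is $(K,1/(2n))$-smoothing, then $\sum_u(X_u^{(t)}-\bar x)^+\le16n$ with probability at least $1-2n^{-2}$.*

**Fact A.4** ([14]). *Let $Z$ be a function of $N$ independent variables, each of which can change it by at most 1. Then $\Pr[Z\le\mathbf EZ-\lambda]\le e^{-2\lambda^2/N}$ for all $\lambda>0$.*
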